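\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,bm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\sB}{\mathscr B}
\newcommand{\f}{\bm f}
\newcommand{\g}{\bm g}
\newcommand{\q}{\bm q}
\newcommand{\one}{\bm 1}
\newcommand{\A}{\bm A_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Exact Tests Based on Optimal Matching]{Which Coordinate-Free Multisample Hypotheses Can Be Tested Exactly by Optimal Matching?}
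\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multisample crossmatch test of Agarwal, Mukherjee, Bhattacharya and Zhang matches the pooled observations from $K$ classes in pairs and counts the pairs of each type. The resulting count matrix is exactly distribution-free when the $K$ distributions are equal. We ask what else it can test exactly. We consider densities on $\R^d$ with $d\ge2$, Euclidean matching, non-random class sizes, and hypotheses that are invariant under diffeomorphisms. A hypothesis is called exactly testable if some randomized test has rejection probability exactly $\alpha$ at every null point and every sample size, and is consistent against every alternative. We prove that a hypothesis is exactly testable if and only if it is an algebraic condition on the linear relations among the densities. It is exactly testable from the count matrix if and only if, in addition, it is unaffected by a selection bias common to all classes. For example, the count matrix can test exactly that at most one class differs from the others, or that two mixing weights have a given odds ratio, but not that a mixing weight has a given value in $(0,1)$. The proof identifies all functions of the count matrix whose null expectation is constant. For each hypothesis that the count matrix can test, we also construct a $p$-value that is exactly uniform under the null and, away from the irregular points of the null, asymptotically equal to the $p$-value of a minimum chi-squared test.
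\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given independent samples from $K$ densities $\f=(f_1,\ldots,f_K)$ on $\R^d$, and a set $\cH$ of $K$-tuples of densities, consider the problem of testing
\begin{equation}\label{eq:problem}
H_0:\f\in\cH\quad\text{versus}\quad H_1:\f\notin\cH.
\end{equation}
The $K$-sample problem is the case where $H_0$ states that $f_1=\cdots=f_K$. Once equality has been rejected, other null hypotheses become interesting. If the classes are cell types, one may ask whether a single type is responsible for the difference, whether an apparently intermediate type is a mixture of two others, or whether the densities span a space of small dimension. These hypotheses involve unknown densities as nuisance parameters, and under none of them is the pooled sample exchangeable in general. In this paper we determine which of them admit tests that are {\it exactly distribution-free}, in the sense that the rejection probability equals the nominal level throughout the null.

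For the hypothesis of equality there is a long line of work on tests based on geometric graphs, which includes the minimum spanning tree test of Friedman and Rafsky \cite{fr}. Rosenbaum \cite{rosen} used the minimum non-bipartite matching of the pooled sample and obtained a two-sample statistic with an explicit null distribution. Petrie \cite{petrie} considered the total number of cross-matched pairs for $K$ classes. Agarwal et al.\ \cite{ambz} studied the whole {\it count matrix} $\A$, whose $(s,t)$ entry is the number of pairs joining classes $s$ and $t$. They found its exact null distribution, proposed a Mahalanobis statistic with a chi-squared limit, and proved consistency by adapting the argument of Arias-Castro and Pelletier \cite{ap}. Later approaches include the multivariate ranks of Deb and Sen \cite{ds} and the graph-based measure of dissimilarity of Huang and Sen \cite{hs}. In all these multisample tests the null is equality. For that null it is classical that exact tests are permutation tests \cite{scheffe,ls}.

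Less is known for other nulls. Asymptotic methods are available for the rank of a matrix \cite{cd}, for the dimension of a family of densities \cite{ku}, and for general polynomial constraints \cite{sdl}. Kwon and Mbakop \cite{km} give a conservative finite-sample guarantee for a related rank problem. For multinomial data, exact conditional tests are available in log-linear models \cite{dst}, and McCormack \cite{mcc} recently characterized the hypotheses that have unbiased tests in terms of separating polynomials. His tests are exact for algebraic hypotheses, and his results concern existence, minimal sample sizes and finite-sample optimality. We are not aware of earlier work on exact tests based on matching counts for any null other than equality.

We solve the problem for hypotheses that do not depend on the choice of smooth coordinates on $\R^d$, when $d\ge2$ and randomized tests are allowed. First, we find all functions of $\A$ with mean zero under such a hypothesis: they are those whose generating polynomial vanishes on certain linear spaces (Theorem \ref{thm:complete}). This extends the null distribution of \cite{rosen,ambz}, although the law of $\A$ itself now depends on the unknown densities. Second, we show that the natural minimum chi-squared test has a version that is exact in finite samples and asymptotically unchanged at regular points (Theorem \ref{thm:exact}). Third, we classify the hypotheses that have an exact and universally consistent test (Theorem \ref{thm:class}). They are the algebraic conditions on the linear relations among $f_1,\ldots,f_K$. Among them, the count matrix can test precisely those that survive a common selection bias. Section \ref{sec:examples} gives examples of each kind.

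Two of the arguments build on older ideas. Wijsman \cite{wijsman} and Linnik \cite{linnik} constructed similar tests in curved exponential families by applying to an arbitrary function the operator associated with an equation of the null. We use a discrete operator of this kind and choose the function by Stein's method \cite{stein,dz}. Lemma \ref{lem:orbit} scrambles many small regions at random, in the spirit of the impossibility theorem of Shah and Peters \cite{sp}. The geometry of optimal matching enters through the two tied minimum matchings of a regular polygon.

\section{Distribution-free tests based on the count matrix}\label{sec:count}

Throughout, $d\ge2$ and $K\ge2$ are fixed. For each $s\in[K]:=\{1,\ldots,K\}$ we observe $N_s\ge1$ i.i.d.\ points with Lebesgue density $f_s$. The sizes $\bm N=(N_1,\ldots,N_K)$ are non-random and $N=\sum_sN_s=2n$ is even. Limits are taken along a fixed sequence of sizes with
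\begin{equation}\label{eq:regime}
N\to\infty,\qquad N_s/N\to p_s\in(0,1).
\end{equation}
For $z=(z_1,\ldots,z_N)$, let $M(z)$ be the perfect matching of $[N]$ that minimizes the sum of the Euclidean distances within pairs. It is unique for almost every $z$, because the difference of the weights of two matchings is a non-zero analytic function on the connected set of configurations of distinct points. Let $\mathcal E=\{(s,t):1\le s\le t\le K\}$. We regard the count matrix as the vector $\A\in\mathbb N^{\mathcal E}$ whose $(s,t)$ coordinate is the number of matched pairs with labels $s$ and $t$.

The {\it margins} of $a\in\mathbb N^{\mathcal E}$ are the numbers $2a_{ss}+\sum_{t\ne s}a_{st}$, $s\in[K]$, where $a_{ts}=a_{st}$. Thus $\A$ takes values in the set $\sB$ of vectors with margins $\bm N$. For $x\in\R^{\mathcal E}$ we write $x^a=\prod_ex_e^{a_e}$ and $a!=\prod_ea_e!$. We write $(a)_b=a!/(a-b)!$ if $a\ge b$ coordinatewise, and $(a)_b=0$ otherwise. Let $W(x)$ be the symmetric matrix with diagonal entries $x_{ss}$ and off-diagonal entries $x_{st}/2$. For a diagonal matrix $D$, define $D\star x$ by $W(D\star x)=DW(x)D$.

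\begin{defn}\label{def:V}
Let $V(\f)$ be the smallest linear subspace of $\R^K$ that contains $\f(z)$ for almost every $z$. For a subspace $V$, let $V^{(2)}$ be the set of $x\in\R^{\mathcal E}$ such that the columns of $W(x)$ lie in $V$.
\end{defn}

The orthogonal complement of $V(\f)$ is the space of linear relations $\{v:\sum_sv_sf_s=0\}$. Hence $\dim V(\f)$ is the dimension of the span of the densities. Also $\one=\int\f\in V(\f)$. For a diffeomorphism $T$ of $\R^d$, let $T\f$ be the tuple of densities obtained by applying $T$ to all observations. Then $V(T\f)=V(\f)$.

We use the following law of large numbers \cite[Section 2.3]{ambz}, which rests on \cite{ap}. In the regime \eqref{eq:regime},
\begin{equation}\label{eq:lln}
\frac{\A}{n}\xrightarrow{P}x(\f),\quad\text{where}\quad W(x(\f))=\diag(p)\,\Gamma\,\diag(p),\qquad \Gamma=\int\frac{\f\f^\top}{\sum_sp_sf_s}.
\end{equation}
The column space of $\Gamma$ is $V(\f)$, since $v^\top\Gamma v=0$ exactly when $\sum_sv_sf_s=0$.

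\subsection{Exact Null Expectations}

For a function $\psi:\sB\to\R$, define the generating polynomial
\begin{equation}\label{eq:G}
G_\psi(x)=\sum_{a\in\sB}\psi(a)\frac{n!}{a!}x^a .
\end{equation}
The following theorem describes all functions of the count matrix that are centered in every system of coordinates.

\begin{thm}\label{thm:complete}
For any tuple of densities $\f$ and any $\psi:\sB\to\R$, the following are equivalent.
\begin{itemize}
\item[(i)] $\E_{T\f}\,\psi(\A)=0$ for every diffeomorphism $T$ of $\R^d$.
\item[(ii)] $G_\psi$ vanishes on $V(\f)^{(2)}$.
\item[(iii)] $\E_{\g}[\psi(\A)\mid\text{the unlabeled pooled sample}]=0$ for every tuple of densities $\g$ such that $V(\g)\subseteq DV(\f)$ for some positive diagonal matrix $D$.
\end{itemize}
\end{thm}

We prove this in Appendix \ref{app:complete}. If the densities are equal, then $V(\f)^{(2)}$ is spanned by the vector with $x_{ss}=1$ and $x_{st}=2$ for $s<t$. The theorem then says that $\P(\A=a)$ is proportional to $2^{\sum_{s<t}a_{st}}/a!$, which is the null distribution found in \cite{ambz}.

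Call a polynomial $q(x)=\sum_bq_bx^b$ {\it balanced} if all the exponents $b$ that occur in it have the same margins $(m_1,\ldots,m_K)$. Such a polynomial is homogeneous, and $q(D\star x)=q(x)\prod_sD_{ss}^{m_s}$. For example, every minor of $W(x)$ is balanced. For a homogeneous $q$ of degree $m$ and a function $\Psi:\R^{\mathcal E}\to\R$, put
\begin{equation}\label{eq:D}
(\cD_q\Psi)(a)=n^{-m}\sum_bq_b\,(a)_b\,\Psi\Big(\frac{a-b}{n}\Big).
\end{equation}

\begin{cor}\label{cor:identity}
If $q$ is balanced and vanishes on $V(\f)^{(2)}$, then $\E_{\f}(\cD_q\Psi)(\A)=0$ for every $\Psi$.
\end{cor}

\begin{proof}
Let $\psi=\cD_q\Psi$ and substitute $a=b+c$ in \eqref{eq:G}. This gives
\begin{equation}\label{eq:multiple}
G_\psi(x)=n^{-m}\,n!\,q(x)\sum_c\Psi(c/n)\frac{x^c}{c!},
\end{equation}
where $c$ ranges over the vectors with margins $(N_s-m_s)_{s\in[K]}$. Hence condition (ii) of Theorem \ref{thm:complete} holds.
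\end{proof}

\subsection{Asymptotic Null Distribution and Consistency}

\begin{defn}\label{def:system}
A finite set $\cQ$ of non-constant balanced polynomials is a {\it system of equations} for $\cH$ if
\begin{itemize}
\item for every $\f\in\cH$, all $q\in\cQ$ vanish on $V(\f)^{(2)}$, and
\item for every $\f\notin\cH$, some $q\in\cQ$ is non-zero at $x(\f)$.
\end{itemize}
\end{defn}

Let $\cZ\subseteq\R^{\mathcal E}$ be the cone of common zeros of $\cQ$. We measure the distance from the counts to $\cZ$ by Neyman's minimum chi-squared statistic \cite{neyman},
\begin{equation}\label{eq:S}
S(a)=\inf_{y\in\cZ}\sum_{e\in\mathcal E}\frac{(a_e-y_e)^2}{\max(a_e,1)}.
\end{equation}
Fix an integer $\nu\ge1$. A point $x\in\cZ$ is {\it $\nu$-regular} if its coordinates are positive and there are $q_1,\ldots,q_\nu\in\cQ$, with linearly independent gradients at $x$, whose common zero set coincides with $\cZ$ near $x$. Let $O$ be the open set formed by the $\nu$-regular points together with all points outside $\cZ$. Write $\Pi_\nu(y)=\P(\chi^2_\nu>y)$.

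\begin{thm}\label{thm:exact}
Let $\cQ$ be a system of equations for $\cH$. There is a randomized $p$-value $U_N$, depending on the data only through $\A$, with the following properties.
\begin{itemize}
\item[(1)] For every $\f\in\cH$ and all sample sizes, $U_N$ is exactly uniform on $[0,1]$.
\item[(2)] For every compact $L\subset O$ and every $\eps>0$,
\[
\sup_{a:\,a/n\in L}\P\big(|U_N-\Pi_\nu(S(a))|>\eps\ \big|\ \A=a\big)\to0 .
\]
\item[(3)] If $\f\in\cH$ and $x(\f)$ is $\nu$-regular, then $S(\A)\xrightarrow{D}\chi^2_\nu$.
\item[(4)] If $\f\notin\cH$, then $U_N\xrightarrow{P}0$.
\end{itemize}
\end{thm}

The construction is in Appendix \ref{app:exact}. By (1) and (4), the test $\{U_N\le\alpha\}$ is exact and universally consistent, with no regularity assumption. Statement (2) concerns only the auxiliary randomization. It therefore shows that this test and the test $\{S(\A)>\chi^2_{\nu,1-\alpha}\}$ have $p$-values differing by $o_P(1)$ along any sequence of distributions, local alternatives included, for which $\A/n$ converges in probability to a point of $O$.

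\begin{remark}(Other sample spaces)
The proof of (1) uses only that the matching is chosen without the labels. So $U_N$ remains exactly uniform for any such matching and for distributions on any measurable space, discrete ones included, provided that $\cQ$ vanishes on $V(\f)^{(2)}$. Here the densities are taken with respect to any dominating measure.
\end{remark}

\begin{remark}(Multinomial models)\label{rem:mult}
Suppose that $a$ is multinomial with $n$ trials and probability vector $x$. Then $\E\psi(a)$ is given by \eqref{eq:G} with the sum taken over all $a$ of total $n$, and \eqref{eq:multiple} holds for every homogeneous $q$, with $c$ ranging over the vectors of total $n-m$. The proof of Theorem \ref{thm:exact} then applies unchanged. Thus in every multinomial model defined by polynomial equations, the minimum chi-squared test has an exactly similar version that is asymptotically equivalent to it at $\nu$-regular points. This adds a large-sample guarantee to the existence results of \cite{mcc}.
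\end{remark}

\section{Exactly Testable Hypotheses}\label{sec:class}

In this section we determine the scope of Theorem \ref{thm:exact}. Fix $\alpha\in(0,1)$. A test is a measurable function of the data with values in $[0,1]$. For a measurable $w:\R^d\to(0,1]$, let $\f^w$ be the tuple with components $wf_s/\int wf_s$. These are the densities seen when a point at $z$ is recorded with probability $w(z)$, whatever its class.

\begin{defn}
A hypothesis $\cH$ is
\begin{itemize}
\item {\it coordinate-free} if $T\f\in\cH$ for all $\f\in\cH$ and all diffeomorphisms $T$;
\item {\it selection-invariant} if $\f^w\in\cH$ for all $\f\in\cH$ and all $w$;
\item {\it algebraic} if there is a real polynomial $P$ in the entries of a $K\times K$ matrix such that $\f\in\cH$ if and only if $P(Y)=0$ for every $Y$ with columns in $V(\f)$;
\item {\it exactly testable} if there are tests $\varphi_N$ such that $\E_{\f}\varphi_N=\alpha$ for all $N$ when $\f\in\cH$, and $\E_{\f}\varphi_N\to1$ when $\f\notin\cH$.
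\end{itemize}
\end{defn}

A family of polynomials may be used in place of $P$, since Hilbert's basis theorem reduces it to a finite family, which can be replaced by its sum of squares. So intersections of algebraic hypotheses are algebraic. Finite unions are algebraic too, because a product of polynomials vanishes on a linear space only if one factor does.

\begin{thm}\label{thm:class}
Let $d\ge2$ and let $\cH$ be a non-empty coordinate-free hypothesis.
\begin{itemize}
\item[(a)] $\cH$ is exactly testable if and only if it is algebraic.
\item[(b)] $\cH$ is exactly testable by tests that depend only on $\A$ if and only if it is algebraic and selection-invariant. In that case it has a system of equations, so Theorem \ref{thm:exact} applies to it.
\end{itemize}
\end{thm}

Appendix \ref{app:class} contains the proof. It follows that a coordinate-free, selection-invariant hypothesis that has any exact and universally consistent test has one based on the count matrix alone.

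\begin{remark}(Dimension one)
The restriction $d\ge2$ is needed. For $K=2$ the space $V(\f)$ is either $\R\one$ or $\R^2$, so the only non-empty algebraic hypotheses are $f_1=f_2$ and the whole model. On the line, however, the hypothesis $\P(X<X')=\frac12$, for independent $X\sim f_1$ and $X'\sim f_2$, is coordinate-free and is exactly testable by a randomized sign test.
\end{remark}

\section{Applications}\label{sec:examples}

\begin{example}({\it Dimension})\label{ex:rank}
For $1\le r<K$, consider the hypothesis that $f_1,\ldots,f_K$ span a space of dimension at most $r$. It holds, in particular, if the classes differ only in the proportions of $r$ common subpopulations. By \eqref{eq:lln}, the minors of $W(x)$ of order $r+1$ form a system of equations, and \eqref{eq:S} is a weighted squared distance to the matrices of rank at most $r$.

Suppose that the dimension is exactly $r$ and that no two of the distributions are mutually singular. Then $W=W(x(\f))$ has positive entries and an invertible principal block $W_{JJ}$ of order $r$. Near $x(\f)$, the rank is at most $r$ exactly when the Schur complement of this block vanishes. Its entries, multiplied by $\det W_{JJ}$, are minors of order $r+1$ indexed by the pairs $s\le t$ outside $J$. The minor indexed by $(s,t)$ is the only one that involves $x_{st}$, and its derivative in $x_{st}$ is non-zero. Hence $x(\f)$ is $\nu$-regular with $\nu=\binom{K-r+1}2$, and
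\[
S(\A)\xrightarrow{D}\chi^2_{\binom{K-r+1}{2}} .
\]
For $r=1$ these are the $\binom K2$ degrees of freedom of the Mahalanobis test in \cite{ambz}.
\end{example}

\begin{example}({\it Class Selection})
After rejecting equality, Agarwal et al.\ \cite{ambz} use pairwise comparisons to select one class as the source of the difference. For $K\ge3$, the premise of this step is that some $K-1$ of the densities are equal. This is a finite union of algebraic hypotheses, and it is selection-invariant. So the original count matrix yields an exact and universally consistent test of it, without knowledge of the exceptional class. The same holds for the hypothesis that some two of the classes have the same distribution.
\end{example}

\begin{example}({\it Mixing Weights})
Let $K=3$, fix $\lambda\in(0,1)$, and consider the hypothesis $f_3=\lambda f_1+(1-\lambda)f_2$. It is algebraic, and hence exactly testable. When $f_1\ne f_2$, the count matrix estimates $\lambda$ consistently, by \eqref{eq:lln}. Nevertheless, every test based on $\A$ that is exact for this hypothesis has power exactly $\alpha$ against every other weight $\lambda'\in(0,1)$, at every sample size. This follows from Theorem \ref{thm:complete}, applied to a null tuple with $f_1\ne f_2$ and to
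\[
D=\diag\Big(\frac{\lambda}{\lambda'},\frac{1-\lambda}{1-\lambda'},1\Big).
\]
The hypothesis that the same relation holds for {\it some} $\lambda\in[0,1]$ is not exactly testable by any method. Indeed, a polynomial that vanishes on the corresponding spaces for all $\lambda\in[0,1]$ does so for $\lambda=2$ as well.
\end{example}

\begin{example}({\it Odds Ratios})
Let $K=4$ and $\tau>0$. Let $[st]$ be the minor of $Y$ formed by rows $s,t$ and the first two columns. The minors of $Y$ of order three, together with $[13][24]-\tau[14][23]$, define an algebraic hypothesis. It is selection-invariant, because rescaling the rows of $Y$ multiplies each of these polynomials by a constant. Suppose that $f_1\ne f_2$ and $f_s=(1-\lambda_s)f_1+\lambda_sf_2$ with $\lambda_s\in(0,1)$ for $s=3,4$. Then $V(\f)$ is spanned by $\one$ and $(0,1,\lambda_3,\lambda_4)$, and the hypothesis reads
\[
\frac{\lambda_3}{1-\lambda_3}=\tau\,\frac{\lambda_4}{1-\lambda_4}.
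\]
Inverting the tests of Theorem \ref{thm:exact} gives a confidence set for this odds ratio with coverage exactly $1-\alpha$, whatever the two components are. Each false value is excluded with probability tending to one.
\end{example}

\section{Discussion}

The count matrix of an optimal matching is distribution-free under equality because the labels are exchangeable. Our results show that this is one case of a wider property: linear relations among the densities impose linear constraints on the law of the counts, and these constraints do not involve the geometry of the sample. In dimension at least two they account for all exact tests of coordinate-free hypotheses that can be built from the counts.

The classification concerns tests whose size equals $\alpha$ throughout the null. It does not restrict conservative tests. The $p$-value of Theorem \ref{thm:exact} is randomized, and we have not estimated how large $N$ must be for it to be close to the chi-squared $p$-value. At irregular null points we prove exactness but make no claim about local power. A numerical study of these questions would be a useful next step.

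\appendix

\section{Proofs from Section \ref{sec:count}}

The proofs use two lemmas, which are established in Appendix \ref{app:lemmas}. For a bounded measurable function $\varphi$ of the observations $(z^{(s)}_i)_{s\in[K],\,i\in[N_s]}$ and for $\g\in L^1(\R^d;\R^K)$, define
\begin{equation}\label{eq:beta}
\beta_\varphi(\g)=\int\varphi\,\prod_{s=1}^K\prod_{i=1}^{N_s}g_s\big(z^{(s)}_i\big)\,\mathrm dz .
\end{equation}
This is a continuous homogeneous polynomial in $\g$. It equals $\E_{\g}\varphi$ when the $g_s$ are densities.

\begin{lem}\label{lem:orbit}
Suppose that $\beta_\varphi(T\f)=0$ for every diffeomorphism $T$. Then $\beta_\varphi(\g)=0$ for every integrable $\g:\R^d\to V(\f)$ whose integral is a real multiple of $\one$.
\end{lem}

In the second lemma, $\cQ$ is any finite set of non-constant homogeneous polynomials, and $\cZ$, $S$, $O$ are defined from it as before. Let $\mathcal N_n$ be the linear span of the functions $\cD_q\Psi$, $q\in\cQ$, on the set of all $a\in\mathbb N^{\mathcal E}$ of total $n$.

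\begin{lem}\label{lem:stein}
Let $\theta$ be smooth with compact support in $O$. Let $h$ be smooth on $[0,\infty)$ and constant for large arguments, with $\E h(\chi^2_\nu)=0$. Then there are $\psi_n\in\mathcal N_n$ such that
\[
\max_a\big|\psi_n(a)-\theta(a/n)\,h(S(a))\big|=O(n^{-1/2}).
\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:complete}}\label{app:complete}

Let $\mathscr L$ be the set of labelings $\ell\in[K]^N$ that use each label $s$ exactly $N_s$ times. For a perfect matching $M$ of $[N]$, let $a(M,\ell)$ be the resulting count vector, and define the multilinear form
\[
\omega^M(v_1,\ldots,v_N)=\sum_{\ell\in\mathscr L}\psi(a(M,\ell))\prod_{i=1}^Nv_{i,\ell_i},\qquad v_i\in\R^K .
\]
Write $\omega$ for this form when $M=\{12,34,\ldots\}$. The forms $\omega^M$ are exactly those obtained from $\omega$ by permuting its arguments. For every diagonal $D$,
\begin{equation}\label{eq:scale}
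\omega(Dv_1,\ldots,Dv_N)=\omega(v_1,\ldots,v_N)\prod_sD_{ss}^{N_s}.
\end{equation}

Define $u\vee v\in\R^{\mathcal E}$ by $W(u\vee v)=\frac12(uv^\top+vu^\top)$. For a subspace $V$, the vectors $u\vee v$ with $u,v\in V$ span $V^{(2)}$. Extend $\psi$ by zero outside $\sB$, and let $\delta_e$ be the coordinate vectors of $\R^{\mathcal E}$. The symmetric $n$-linear form associated with $G_\psi$ is
\[
\widetilde G(y_1,\ldots,y_n)=\sum_{e_1,\ldots,e_n\in\mathcal E}\psi(\delta_{e_1}+\cdots+\delta_{e_n})\prod_{k=1}^ny_{k,e_k},
\]
and $\omega(v_1,\ldots,v_N)=\widetilde G(v_1\vee v_2,\ldots,v_{N-1}\vee v_N)$. Put $V=V(\f)$. By polarization, (ii) is equivalent to
\begin{equation}\label{eq:omega0}
\omega=0\quad\text{on }V^N .
\end{equation}

\smallskip\noindent{\it (ii) implies (iii).}
List the observations in uniformly random order as $Z=(Z_1,\ldots,Z_N)$. Under $\g$, the joint density of $Z$ and the labels is $|\mathscr L|^{-1}\prod_ig_{\ell_i}(z_i)$. Therefore
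\[
\E_{\g}[\psi(\A)\mid Z]=\frac{\omega^{M(Z)}(\g(Z_1),\ldots,\g(Z_N))}{\sum_{\ell\in\mathscr L}\prod_ig_{\ell_i}(Z_i)} .
\]
Almost surely $\g(Z_i)\in DV$ for all $i$, so the numerator vanishes by \eqref{eq:scale} and \eqref{eq:omega0}.

\smallskip\noindent{\it (iii) implies (i).} This holds because $V(T\f)=V$.

\smallskip\noindent{\it (i) implies (ii).}
Apply Lemma \ref{lem:orbit} to $\varphi=\psi(\A)$, and average \eqref{eq:beta} over the orderings of the variables. This gives
\begin{equation}\label{eq:int0}
\int\omega^{M(z)}(\g(z_1),\ldots,\g(z_N))\,\mathrm dz=0
\end{equation}
for all integrable $\g:\R^d\to V$ with $\int\g\in\R\one$. Taking $\g=\kappa\one$ for a density $\kappa$ shows that $\omega(\one,\ldots,\one)=0$. By \eqref{eq:scale}, $\omega(v,\ldots,v)=0$ for every $v$. A symmetric multilinear form that vanishes on the diagonal is zero. To prove \eqref{eq:omega0}, it is thus enough to fix $v_1,\ldots,v_N\in V$ and show that $c(M):=\omega^M(v_1,\ldots,v_N)$ does not depend on $M$. We may assume $N\ge4$.

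Let $\kappa_i^0,\kappa_i^1$ be densities, for $i\in[N]$. The function $\g=\sum_it_iv_i(\kappa^0_i-\kappa^1_i)$ has integral zero for all real $t_1,\ldots,t_N$. Extracting the coefficient of $t_1\cdots t_N$ in \eqref{eq:int0}, and dividing by $N!$, gives
\begin{equation}\label{eq:mixed}
\sum_{\epsilon\in\{0,1\}^N}(-1)^{\epsilon_1+\cdots+\epsilon_N}\int c(M(z))\prod_{i=1}^N\kappa_i^{\epsilon_i}(z_i)\,\mathrm dz=0 .
\end{equation}

Suppose first that $M\cup M'$ is a cycle of length $N$. Place points $z_i^*$ at the vertices of a regular $N$-gon in the order of this cycle. The sides are strictly shorter than the diagonals, and $M,M'$ are the only perfect matchings made of sides. Let $\Delta(z)$ be the weight of $M$ minus the weight of $M'$. Near $z^*$, we have $M(z)=M$ if $\Delta(z)<0$ and $M(z)=M'$ if $\Delta(z)>0$. The gradient of $\Delta$ in $z_i$ at $z^*$ is a difference of two distinct unit vectors. So we can choose $u_i\in\R^d$ whose inner product with this gradient is one. For $\eta>0$ put
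\[
z_i^{j}=z_i^*+\eta\Big(j-\frac1{2N}\Big)u_i,\qquad j\in\{0,1\}.
\]
Then $\Delta(z_1^{\epsilon_1},\ldots,z_N^{\epsilon_N})=\eta(\sum_i\epsilon_i-\frac12)+O(\eta^2)$. For small $\eta$ this is negative when $\epsilon=0$ and positive for all other $\epsilon$. Let $\kappa_i^j$ be uniform on a sufficiently small ball around $z_i^j$. Then \eqref{eq:mixed} becomes $c(M)-c(M')=0$.

Now suppose that $M=\{ij,kl\}\cup M_0$ and $M'=\{ik,jl\}\cup M_0$, where $M_0=\{r_1r_1',\ldots,r_mr_m'\}$. Let
\[
M''=\{jk,\ lr_1,\ r_1'r_2,\ \ldots,\ r_m'i\},
\]
or $M''=\{jk,li\}$ if $M_0$ is empty. Both $M\cup M''$ and $M'\cup M''$ are cycles of length $N$, so $c(M)=c(M'')=c(M')$. Any two perfect matchings are connected by a sequence of such switches on four points. Hence $c$ is constant. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Fix an integer $k\ge2$. For $0<j<k$, let $\sigma_j$ be the indicator of $[j/k,\infty)$ convolved with a fixed smooth even density with compact support in $(-\frac1{2k},\frac1{2k})$. Put $\sigma_0=1$, $\sigma_k=0$, and
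\[
\rho_j=(\sigma_{j-1}-\sigma_j)\circ\Pi_\nu,\qquad j\in[k].
\]
These functions are non-negative and sum to one. They are smooth, and constant near $0$ and near $\infty$. Since $\Pi_\nu(\chi_\nu^2)$ is uniform, $\E\rho_j(\chi^2_\nu)=1/k$. If $\rho_j(y)>0$, then $\Pi_\nu(y)$ is within $2/k$ of every point of $[\frac{j-1}k,\frac jk]$.

Let $L_2\subseteq L_3\subseteq\cdots$ be compact subsets of $O$ such that every compact subset of $O$ lies in one of them. Choose a smooth $\theta_k$ with values in $[0,1]$ and compact support in $O$, equal to one on $L_k$. For $j<k$, let $\psi_{n,j}\in\mathcal N_n$ be given by Lemma \ref{lem:stein} for $\theta_k$ and $h=\rho_j-1/k$. Let $\psi_{n,k}=-\sum_{j<k}\psi_{n,j}$, and define
\[
\pi_j(a)=\frac1k+\Big(1-\frac1k\Big)\psi_{n,j}(a),\qquad j\in[k].
\]
Then $\sum_j\pi_j(a)=1$ and, for a constant $C_k$,
\[
\pi_j(a)\ge\Big(1-\frac1k\Big)\theta_k(a/n)\rho_j(S(a))+\frac1{k^2}-\frac{C_k}{\sqrt n}.
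\]
Choose a strictly increasing sequence of integers $n_k\ge k^4C_k^2$. For $n\ge n_k$, the vector $\pi(a)$ is a probability vector for every $a$.

Given $n$, take the largest $k$ with $n_k\le n$. Draw $J\in[k]$ with law $\pi(\A)$, and draw $U_N$ uniformly from $[\frac{J-1}k,\frac Jk]$. If $n<n_2$, draw $U_N$ uniformly from $[0,1]$.

If $\f\in\cH$, every member of $\mathcal N_n$ has mean zero at $\A$, by Corollary \ref{cor:identity}. So $\P(J=j)=1/k$, which proves (1). If $a/n\in L_k$, the indices $j$ with $\rho_j(S(a))>0$ carry probability at least $1-1/k$. With at least this probability, $|U_N-\Pi_\nu(S(a))|\le2/k$. Since $k\to\infty$ with $n$, this proves (2).

By (2) and \eqref{eq:lln}, $U_N-\Pi_\nu(S(\A))\to0$ in probability whenever $x(\f)\in O$. Together with (1), this gives (3). Finally, $\max(a_e,1)\le n$ and $\cZ$ is a cone, so
\begin{equation}\label{eq:Slower}
S(a)\ge n\dist(a/n,\cZ)^2 .
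\end{equation}
If $\f\notin\cH$, then $x(\f)\notin\cZ$, so $S(\A)\to\infty$ in probability and (4) follows. \qed

\medskip
Balance was used only through Corollary \ref{cor:identity}. The proof therefore applies to any finite set of non-constant homogeneous polynomials and to any random count vector that satisfies the conclusion of that corollary under the null and obeys a law of large numbers.

\section{Proof of Theorem \ref{thm:class}}\label{app:class}

We first record a simple fact. The vectors $\int_Q\f$, where $Q$ ranges over the dyadic cubes, span $V(\f)$, because a vector orthogonal to all of them is a linear relation. Choose finitely many cubes that suffice, subdivide them into cubes of a common size, and add the complement of their union. This gives a partition $B_1,\ldots,B_J$ of $\R^d$ into sets with null boundaries such that
\begin{equation}\label{eq:partition}
\text{the vectors }\mu_j=\int_{B_j}\f,\quad j\in[J],\quad\text{span }V(\f).
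\end{equation}

\subsection{Necessity}

Let $\varphi_N$ be exact and consistent tests of $\cH$, and write $\beta_N=\beta_{\varphi_N-\alpha}$. A tuple of densities belongs to $\cH$ if and only if every $\beta_N$ vanishes at it. Fix densities $\kappa_0,\ldots,\kappa_K$ with disjoint supports. For a matrix $Y$ with columns $Y_1,\ldots,Y_K$, let
\[
\g^Y=\kappa_0\one+\sum_{j=1}^K(\kappa_j-\kappa_0)Y_j,\qquad P_N(Y)=\beta_N(\g^Y).
\]
Each $P_N$ is a polynomial. Suppose that $\f\in\cH$ and that the columns of $Y$ lie in $V(\f)$. Then $\g^Y$ takes values in $V(\f)$ and has integral $\one$. Since $\cH$ is coordinate-free, Lemma \ref{lem:orbit} gives $P_N(Y)=0$.

Conversely, suppose that all $P_N$ vanish on the matrices with columns in $V(\f)$. Choose $Y_1,\ldots,Y_K$ that span $V(\f)$ and are close to $\one/(K+1)$. Then $\g^Y$ is a tuple of densities with $V(\g^Y)=V(\f)$. All $\beta_N$ vanish at $\g^Y$, so $\g^Y\in\cH$. Lemma \ref{lem:orbit}, with $\g^Y$ in place of $\f$, now shows that all $\beta_N$ vanish at $\f$. Hence $\f\in\cH$. This proves that $\cH$ is algebraic.

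Suppose in addition that the tests depend only on $\A$, and let $\f\in\cH$. Since $w$ is positive,
\begin{equation}\label{eq:Vw}
V(\f^w)=\diag(u)^{-1}V(\f),\qquad\text{where } u=\int w\f .
\end{equation}
Theorem \ref{thm:complete}, applied to $\psi=\varphi_N-\alpha$, gives $\beta_N(\f^w)=0$ for all $N$. Hence $\f^w\in\cH$, and $\cH$ is selection-invariant.

\subsection{Sufficiency in (b)}

Let $\cH$ be selection-invariant and algebraic, with polynomial $P$. By Theorem \ref{thm:exact}, it suffices to find a system of equations. For $u\in\R^K$, let $\widehat D(u)$ be the diagonal matrix with entries $\prod_{t\ne s}u_t$. We claim that, for $\f\in\cH$,
\begin{equation}\label{eq:claim}
P(\widehat D(u)Y)=0\quad\text{whenever $u$ and the columns of $Y$ lie in }V(\f).
\end{equation}
If $u=\int w\f$, then $\widehat D(u)$ is a multiple of $\diag(u)^{-1}$, and the claim follows from \eqref{eq:Vw} and $\f^w\in\cH$. Taking $w$ constant on the sets $B_j$ shows, by \eqref{eq:partition}, that these vectors $u$ include a non-empty open subset of $V(\f)$. The left side of \eqref{eq:claim} is a polynomial in $u$, so the claim holds in general.

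For $c\in\R^K$ and $C\in\R^{K\times K}$, define
\[
R(x;c,C)=P\big(\widehat D(W(x)c)\,W(x)C\big),\qquad \cZ=\{x:R(x;c,C)=0\text{ for all }c,C\}.
\]
For a positive diagonal $D$ we have $\widehat D(Du)D=(\det D)\widehat D(u)$, and therefore
\[
R(D\star x;c,C)=R(x;Dc,(\det D)DC).
\]
So $D\star\cZ=\cZ$. The set $\cZ$ is the zero set of finitely many polynomials in $x$, namely the coefficients of $R$ as a polynomial in $(c,C)$. Split each such polynomial $q$ into balanced parts $q_{\bm m}$ according to the margins $\bm m$ of its exponents. For $x\in\cZ$,
\[
0=q(D\star x)=\sum_{\bm m}q_{\bm m}(x)\prod_sD_{ss}^{m_s}
\]
for all positive diagonal $D$, so each $q_{\bm m}$ vanishes on $\cZ$. The set $\cQ$ of all the non-zero parts therefore has zero set exactly $\cZ$.

By \eqref{eq:claim}, $V(\f)^{(2)}\subseteq\cZ$ for $\f\in\cH$. In particular $\cZ$ is non-empty, so the members of $\cQ$ are non-constant. Now let $\f\notin\cH$. The matrix $\Gamma$ of \eqref{eq:lln} has column space $V(\f)$, so there are $c$ and $C$ with $\Gamma c=\one$ and $P(\Gamma C)\ne0$. The vector $\gamma$ with $W(\gamma)=\Gamma$ thus lies outside $\cZ$, and so does $x(\f)=\diag(p)\star\gamma$. Hence $\cQ$ is a system of equations for $\cH$.

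\subsection{Sufficiency in (a)}

Let $\cH$ be algebraic, with polynomial $P$. We match a random subsample instead of the whole sample. Let $n'=\lfloor\min_sN_s/2\rfloor$, and draw independent uniform labels $\ell_1,\ldots,\ell_{2n'}\in[K]$. Let $Z_i$ be the first observation of class $\ell_i$ that has not been used before. The pairs $(Z_i,\ell_i)$ are i.i.d. Given the $Z_i$, the labels are independent, with probability vectors $\f(Z_i)/\sum_sf_s(Z_i)\in V(\f)$.

Let $\bm A'$ be the count vector of the minimum matching of the subsample. In the notation of Appendix \ref{app:complete}, with $n'$ for $n$ and without the restriction on margins, $\E[\psi(\bm A')\mid Z]$ is the value of $\widetilde G$ at $n'$ vectors of $V(\f)^{(2)}$. As in Remark \ref{rem:mult}, identity \eqref{eq:multiple} now holds for every homogeneous $q$. Hence $\E_{\f}(\cD_q\Psi)(\bm A')=0$ whenever $q$ is homogeneous and vanishes on $V(\f)^{(2)}$. Also, \eqref{eq:lln} applied conditionally on the labels shows that $\bm A'/n'$ converges in probability to a vector $x'$. The limiting proportions are all $1/K$, so $W(x')$ has column space $V(\f)$.

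Let $\cQ$ consist of the non-zero coefficients of $P(W(x)C)$, viewed as a polynomial in $C$. They are homogeneous in $x$. They vanish on $V(\f)^{(2)}$ if $\f\in\cH$, and they do not all vanish at $x'$ if $\f\notin\cH$. The construction of Appendix \ref{app:exact}, applied to $\bm A'$, gives a $p$-value that is exactly uniform on $\cH$ and tends to zero off $\cH$. The conditional probability, given the data, that it is at most $\alpha$ is the required test. \qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:orbit}}

Assume that $|\varphi|\le1$, and take a partition as in \eqref{eq:partition}. We first show that, for any densities $\kappa_1,\ldots,\kappa_J$,
\begin{equation}\label{eq:garble}
\beta_\varphi\Big(\sum_{j=1}^J\kappa_j\mu_j\Big)=0 .
\end{equation}

Fix $\eta>0$. By Vitali's covering theorem there are disjoint closed balls $Q_1,\ldots,Q_L$, with each $Q_l$ contained in one set $B_{j(l)}$, such that every $f_s$ gives mass at most $\eta$ to each ball and mass at least $1-\eta$ to their union. Let $\xi_l$ have density $\kappa_{j(l)}$, independently of each other and of the data $X$, which are drawn from $\f$. For $\eps>0$, define $\widetilde T(z)=\xi_l+\eps z$ on $Q_l$, and $\widetilde T(z)=z$ elsewhere. The $\xi_l$ are almost surely distinct, so the balls $\widetilde T(Q_l)$ are disjoint with probability tending to one as $\eps\to0$.

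When they are disjoint, some diffeomorphism $T$ agrees with $\widetilde T$ on $\bigcup_lQ_l$. Indeed, since $d\ge2$, the centers of the $Q_l$ can be moved smoothly to the centers of their images without collisions. Shrink the balls sufficiently, carry them along this motion, and then rescale them to their final size. This is an isotopy of $\bigcup_lQ_l$, and it extends to an isotopy of $\R^d$ by the isotopy extension theorem \cite[Chapter 8]{hirsch}. We have $\E\varphi(TX)=0$, and all observations lie in the balls with probability at least $1-N\eta$. It follows that
\[
\limsup_{\eps\to0}|\E\varphi(\widetilde TX)|\le2N\eta .
\]

On the other hand, with probability at least $1-(N+N^2)\eta$ the $N$ observations lie in $N$ different balls. Conditionally on such data their images are independent, and the image of an observation $z\in B_j$ has density $\kappa_j(\cdot-\eps z)$. This tends to $\kappa_j$ in $L^1$ as $\eps\to0$. Replacing every observation in $B_j$ by an independent draw from $\kappa_j$ produces exactly a sample from $\sum_j\kappa_j\mu_j$. Hence
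\[
\limsup_{\eps\to0}\Big|\E\varphi(\widetilde TX)-\beta_\varphi\Big(\sum_j\kappa_j\mu_j\Big)\Big|\le2(N+N^2)\eta .
\]
Letting $\eta\to0$ proves \eqref{eq:garble}.

Next, any real function $\kappa_j\in L^1$ with integral one can be written as $(1-t_j)\kappa_j'+t_j\kappa_j''$, where $\kappa_j',\kappa_j''$ are densities and $t_j\in\R$. The left side of \eqref{eq:garble} is a polynomial in $(t_1,\ldots,t_J)$ that vanishes on $[0,1]^J$. So \eqref{eq:garble} holds for all such $\kappa_j$.

Finally, let $\g$ take values in $V(\f)$ and have integral $\one$. The matrix $\mu=(\mu_1,\ldots,\mu_J)$ maps $\R^J$ onto $V(\f)$, and $\mu\one_J=\one$. Let $\mu^-$ be a linear right inverse, let $\kappa_0$ be a density, and set
\[
\bm\kappa(z)=\mu^-\g(z)+\kappa_0(z)(\one_J-\mu^-\one).
\]
Then $\int\bm\kappa=\one_J$ and $\mu\bm\kappa=\g$, so $\beta_\varphi(\g)=0$. Homogeneity extends this to $\int\g=c\one$ with $c\ne0$. For $c=0$, apply it to $\g+\eps\kappa_0\one$ and let $\eps\to0$. \qed

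\subsection{Proof of Lemma \ref{lem:stein}}

Write $x=a/n$, and let $h(\infty)$ be the eventual value of $h$. If $b$ has total $m$, then $n^{-m}(a)_b=x^b+O(1/n)$ uniformly in $a$. Also $\sum_bq_bb_ex^b=x_e\partial_eq(x)$. Taylor's formula therefore gives, for smooth compactly supported $\Psi$,
\begin{equation}\label{eq:taylor}
(\cD_q\Psi)(a)=q(x)\Psi(x)-\frac1n\sum_ex_e\,\partial_eq(x)\,\partial_e\Psi(x)+O\Big(\frac{\|\Psi\|_\infty}n+\frac{\|\nabla^2\Psi\|_\infty}{n^2}\Big),
\end{equation}
with a constant that depends only on $q$. By a partition of unity, we may assume that $\theta$ is supported in a sufficiently small neighborhood of a point $x_0\in O$.

If $x_0\notin\cZ$, choose $q\in\cQ$ that does not vanish on the closure of this neighborhood. By \eqref{eq:Slower}, $h(S(a))=h(\infty)$ on the support of $\theta$ for large $n$. So \eqref{eq:taylor} with $\Psi=h(\infty)\theta/q$ proves the lemma in this case.

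Suppose now that $x_0$ is $\nu$-regular, and let $\q=(q_1,\ldots,q_\nu)^\top$ be the corresponding equations. Near $x_0$ define
\[
\Sigma(x)=\sum_ex_e\,\partial_e\q\,\partial_e\q^\top,\qquad\Lambda(x)=\Sigma(x)^{-1/2},\qquad v(x)=\sqrt n\,\Lambda(x)\q(x).
\]
The matrix $\Sigma$ is positive definite there, so $\Lambda$ is smooth.

\smallskip\noindent{\it Step 1: Linearizing the statistic.}
Put $\|y\|_x^2=\sum_ey_e^2/x_e$, and let $\varrho(x)$ be the distance from $x$ to $\cZ$ in this norm. Then $S(a)=n\varrho(x)^2$. Since $\q$ is a submersion that defines $\cZ$ near $x_0$, both $\varrho$ and $|\Lambda\q|$ are comparable to $|\q|$. Moreover, writing $\q'$ for the Jacobian,
\[
|\Lambda(x)\q(x)|=\min\{\|y\|_x:\q'(x)y=\q(x)\}.
\]
If $y$ attains this minimum, then $\q(x-y)=O(|\q(x)|^2)$, so $x-y$ is within $O(|\q(x)|^2)$ of $\cZ$. If instead $x-y$ is a nearest point of $\cZ$, then $\q'(x)y=\q(x)+O(|\q(x)|^2)$. Together these give $\varrho=|\Lambda\q|+O(|\q|^2)$, and hence $S(a)=|v|^2+O(n|\q|^3)$. Both $h(S(a))$ and $h(|v|^2)$ equal $h(\infty)$ unless $|\q|=O(n^{-1/2})$. As $h$ is Lipschitz,
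\begin{equation}\label{eq:wald}
h(S(a))=h(|v(x)|^2)+O(n^{-1/2})
\end{equation}
uniformly on the support of $\theta$.

\smallskip\noindent{\it Step 2: Stein's equation.}
The Stein equation for the chi-squared law \cite{dz},
\[
(y-\nu)\zeta(y)-2y\zeta'(y)=h(y),
\]
has the solution
\[
\zeta(y)=-\frac12\int_0^1t^{\nu/2-1}e^{y(1-t)/2}h(ty)\,\mathrm dt=\frac1{2y}\int_0^\infty\Big(1+\frac uy\Big)^{\nu/2-1}e^{-u/2}h(y+u)\,\mathrm du .
\]
The two expressions agree because $\E h(\chi_\nu^2)=0$. The first shows that $\zeta$ is smooth on $[0,\infty)$. For large $y$ we can replace $h(y+u)$ by $h(\infty)$ in the second and differentiate under the integral, which gives $|\zeta^{(k)}(y)|=O((1+y)^{-1-k})$ for $k\le2$. The vector field $\Theta(v)=\zeta(|v|^2)v$ on $\R^\nu$ therefore satisfies
\begin{equation}\label{eq:Theta}
v\cdot\Theta(v)-\operatorname{div}\Theta(v)=h(|v|^2),\qquad|\nabla^k\Theta(v)|=O\big((1+|v|)^{-1-k}\big)\quad(k\le2).
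\end{equation}

\smallskip\noindent{\it Step 3: The centered function.}
Define
\[
\bm\Psi(x)=\sqrt n\,\theta(x)\Lambda(x)\Theta(v(x))\in\R^\nu,\qquad\psi_n=\sum_{j=1}^\nu\cD_{q_j}\Psi_j\in\mathcal N_n .
\]
The first two derivatives of $v$ are $O(\sqrt n)$, so $\|\bm\Psi\|_\infty=O(n^{1/2})$ and $\|\nabla^2\bm\Psi\|_\infty=O(n^{3/2})$. By \eqref{eq:taylor},
\[
\psi_n(a)=\q\cdot\bm\Psi-\frac1n\sum_ex_e\,\partial_e\q\cdot\partial_e\bm\Psi+O(n^{-1/2}).
\]
The first term equals $\theta\,v\cdot\Theta(v)$. For the second, note that $\partial_ev=\sqrt n\,\Lambda\,\partial_e\q+(\partial_e\Lambda)\Lambda^{-1}v$, and that $|\Theta(v)|$ and $|v|\,|\Theta'(v)|$ are bounded by \eqref{eq:Theta}. Hence
\[
\frac1n\,\partial_e\bm\Psi=\theta\,\Lambda\,\Theta'(v)\,\Lambda\,\partial_e\q+O(n^{-1/2}),
\]
and so
\[
\frac1n\sum_ex_e\,\partial_e\q\cdot\partial_e\bm\Psi=\theta\operatorname{tr}\big(\Theta'(v)\Lambda\Sigma\Lambda\big)+O(n^{-1/2})=\theta\operatorname{div}\Theta(v)+O(n^{-1/2}).
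\]
By \eqref{eq:Theta}, $\psi_n(a)=\theta(x)h(|v(x)|^2)+O(n^{-1/2})$ uniformly in $a$. Combining this with \eqref{eq:wald} proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{ambz} D. Agarwal, S. Mukherjee, B. B. Bhattacharya and N. R. Zhang, Distribution-free multisample test based on optimal matching with applications to single cell genomics, arXiv:1906.04776, 2019. Journal version in {\it J. Amer. Statist. Assoc.} 117 (2022).

\bibitem{ap} E. Arias-Castro and B. Pelletier, On the consistency of the crossmatch test, {\it J. Statist. Plann. Inference} 171 (2016), 184--190.

\bibitem{cd} J. G. Cragg and S. G. Donald, Inferring the rank of a matrix, {\it J. Econometrics} 76 (1997), 223--250.

\bibitem{ds} N. Deb and B. Sen, Multivariate rank-based distribution-free nonparametric testing using measure transportation, arXiv:1909.08733, 2019.

\bibitem{dst} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, {\it Ann. Statist.} 26 (1998), 363--397.

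\bibitem{dz} P. Diaconis and S. Zabell, Closed form summation for classical distributions: variations on a theme of de Moivre, {\it Statist. Sci.} 6 (1991), 284--302.

\bibitem{fr} J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests, {\it Ann. Statist.} 7 (1979), 697--717.

\bibitem{hirsch} M. W. Hirsch, {\it Differential Topology}, Springer, 1976.

\bibitem{hs} Z. Huang and B. Sen, A kernel measure of dissimilarity between $M$ distributions, arXiv:2210.00634, 2022.

\bibitem{ku} A. Kneip and K. J. Utikal, Inference for density families using functional principal component analysis, {\it J. Amer. Statist. Assoc.} 96 (2001), 519--542.

\bibitem{km} C. Kwon and E. Mbakop, Estimation of the number of components of nonparametric multivariate finite mixture models, {\it Ann. Statist.} 49 (2021), 2178--2205.

\bibitem{ls} E. L. Lehmann and C. Stein, On the theory of some non-parametric hypotheses, {\it Ann. Math. Statist.} 20 (1949), 28--45.

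\bibitem{linnik} Yu. V. Linnik, {\it Statistical Problems with Nuisance Parameters}, American Mathematical Society, 1968.

\bibitem{mcc} A. McCormack, On the existence of unbiased hypothesis tests: an algebraic approach, arXiv:2506.08259, 2025.

\bibitem{neyman} J. Neyman, Contribution to the theory of the $\chi^2$ test, {\it Proc. Berkeley Symp. Math. Statist. Probab.} (1949), 239--273.

\bibitem{petrie} A. Petrie, Graph-theoretic multisample tests of equality in distribution for high dimensional data, {\it Comput. Statist. Data Anal.} 96 (2016), 145--158.

\bibitem{rosen} P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, {\it J. R. Stat. Soc. Ser. B} 67 (2005), 515--530.

\bibitem{scheffe} H. Scheff\'e, On a measure problem arising in the theory of non-parametric tests, {\it Ann. Math. Statist.} 14 (1943), 227--233.

\bibitem{sp} R. D. Shah and J. Peters, The hardness of conditional independence testing and the generalised covariance measure, {\it Ann. Statist.} 48 (2020), 1514--1538.

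\bibitem{stein} C. Stein, {\it Approximate Computation of Expectations}, Institute of Mathematical Statistics, 1986.

\bibitem{sdl} N. Sturma, M. Drton and D. Leung, Testing many and possibly singular polynomial constraints, arXiv:2208.11756, 2022.

\bibitem{wijsman} R. A. Wijsman, Incomplete sufficient statistics and similar tests, {\it Ann. Math. Statist.} 29 (1958), 1028--1045.

\end{thebibliography}

\end{document}
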